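# Generic Disentanglement of Two-Branch Networks under Attributes Skew via Mutual Information and Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled federated learning (DFL) separates invariant from domain-specific attributes by minimizing the mutual information (MI) between two network branches. Two obstacles stand in the way of a guarantee: 1) nonlinear functions can be independent while mixing the same attributes; 2) the branches are lossy, whereas identifiability theory mostly concerns invertible maps. We overcome both for generic distributions. Suppose that the attributes range over cubes, are independent given the label, and have densities bounded above and below. Give each density an arbitrarily small random perturbation, which may be real analytic. Then almost surely, for all weights of countably many prescribed locally Lipschitz architectures, two networks have zero MI given the label if and only if they read disjoint attributes. This nonlinear Darmois–Skitovich theorem needs one client and no invertibility. It is stable when the perturbation spectrum decays at most polynomially. In fixed latent dimension, the MI of an entangled pair is then, with high probability, at least inverse polynomial in the parameter count and Lipschitz bounds, and polynomially many samples certify disentanglement. A polynomial loss is unavoidable. In the same model, matching class-conditional distributions on two clients removes every skewed attribute from the shared branch, while the unconditional MI penalty of DFL vanishes only if one branch is useless for prediction.

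## 1. Introduction

Federated learning trains a model across clients whose data follow different distributions. Under attributes skew, some latent attributes behave alike on all clients and others do not. Take the classification of medical scans. The shape of a lesion means the same thing in every hospital. The texture left by a scanner may also predict the diagnosis, but only because of how one hospital assigns patients to machines. Luo et al. (2022) proposed DFL for this situation. Each client has an invariant extractor $E_c$, which is aggregated, and a specific extractor $E_s^k$, which is trained locally. An MI penalty between the two is meant to send the lesion to the first and the texture to the second.

The analysis of Luo et al. concerns convergence of the optimization. It leaves open whether small MI separates the attributes, and for unrestricted extractors the answer is no. Let $z_1,z_2\in[0,1]$ be independent, let $F$ be the continuous distribution function of $z_1$, and put

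$$f(z)=\cos^2\big(\pi(F(z_1)+z_2)\big),\qquad h(z)=z_2. \tag{1}$$

Both functions depend strongly on $z_2$. Yet they are independent, and the law of $f$ is unaffected by any change in the law of $z_2$. Constructions of this kind underlie the impossibility results of Hyvärinen and Pajunen (1999) and Locatello et al. (2019).

Example (1) must contain the function $F$, whereas a network has finitely many weights. We show that, after a small random perturbation of the densities, finitely many weights cannot hide a shared attribute in this or any other way. Throughout, the attributes are bounded and independent given the label, and their densities are bounded above and below.

**Exact disentanglement** holds almost surely. Two networks are independent given the label exactly when they read disjoint attributes. One null set serves all widths, depths and weights for a fixed locally Lipschitz activation and generator. The networks may discard information and have flat regions, and the densities may be much smoother than the networks.

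**Stable disentanglement** is needed as well, because large networks can approximate (1). Suppose the perturbation has a polynomially decaying spectrum. If two networks with $P$ parameters and Lipschitz bounds $L$ both vary by $\delta$ along one attribute, their conditional MI is at least a fixed power of $\delta/(PL)$, up to a factor depending on the data model and the confidence level. The exponent depends only on the latent dimension and the spectral decay.

The main contributions, all within this model, are as follows:

- We determine all zeros of the conditional MI, the unconditional MI and the two-client matching constraint (Theorem 3.3).
- We prove polynomial stability for all three, and show that a polynomial loss in $P$ is necessary (Theorem 3.4 and Proposition 4.1).
- We give a certificate of disentanglement with polynomial sample size in fixed latent dimension (Corollary 4.2).
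- We derive conditions under which invariant aggregation and diversity transferring act on the intended attributes, and show why the MI penalty should be conditioned on the label (Corollaries 4.3 and 4.4).

These results apply to whatever weights an optimizer returns. We do not prove that an optimizer finds weights with small penalties.

## 2. Related Work

**Federated learning with private parameters** has convergence analyses by Luo et al. (2022), Pillutla et al. (2022) and Mishchenko et al. (2023). They do not determine which attributes enter the shared model.

**Identifiability from independence** begins with the theorem of Darmois (1953) and Skitovich (1953): independent linear forms in independent sources share only Gaussian sources. It underlies linear independent component analysis (ICA) (Comon, 1994). Nonlinear extensions take several routes. 1) *Auxiliary domains* allow general invertible mixing, with a number of domains that grows with the dimension (Hyvärinen et al., 2019; Kong et al., 2022). For triangular mixing, two auxiliary domains suffice (Montagna and Locatello, 2026). 2) *Geometric restrictions* include conformal maps (Buchholz et al., 2022). Approximate identifiability is known near local isometries (Buchholz and Schölkopf, 2024; Nelson et al., 2026). 3) *Special sources* include Gaussian mixtures under piecewise affine maps (Kivva et al., 2022) and densities with kinks under analytic diffeomorphisms (Manring and Huang, 2026).

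The last result is closest to our exact theorem. It exploits singularities of the density that the map cannot have. Our theorem permits analytic densities and nonsmooth, noninvertible maps. In exchange, it holds for almost every perturbation and not for an explicit family of densities.

**Invariance across domains** was studied by Chen et al. (2022) in a linear model with randomly perturbed covariances. Ahuja et al. (2024) treat polynomial mixing. They also use a covering argument for Lipschitz parametric families, with varying supports and a number of domains exponential in the parameter count. Funke et al. (2022) show that unconditional MI minimization is harmful under correlated attributes, and advocate conditional MI. Theorem 3.3(b) complements this with a generic classification of its zeros.

**Proof techniques** are borrowed from several sources. Random perturbation of arbitrary instances is smoothed analysis (Spielman and Teng, 2004). Comparing covering numbers with small-ball probabilities follows Sauer et al. (1991). We use the decoupling inequality of Costello et al. (2006); related decoupling appears in the smoothed analysis of Bhaskara et al. (2019). The main new ingredient is Lemma A.1, which extracts arbitrarily many well-conditioned constraints from any Lipschitz function that reads an attribute.

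## 3. Generic Disentanglement

Section 3.1 defines the data model and Section 3.2 the networks and penalties. Section 3.3 states the theorems.

### 3.1 Definition of Smoothed Attributes Skew

There are $K$ clients and a finite label set $\mathcal Y$. An input is $g(z)$, where $z=(z_1,\dots,z_n)$ and attribute $z_i$ lies in $Q_i=[0,1]^{d_i}$. Put $\mathcal Z=\prod_iQ_i$ and $D=\sum_i d_i$. On client $k$, label $y$ has a fixed probability $\pi_{k,y}>0$. The conditional and marginal densities of $z$ are

$$\mu^{k,y}=p_1^{k,y}\otimes\cdots\otimes p_n^{k,y},\qquad \mu^k=\sum_y\pi_{k,y}\,\mu^{k,y}.$$

Coordinates within one attribute may be dependent.

Fix a set $\mathcal S\subseteq[n]$ of *skewed* attributes and a set $\mathcal L\subseteq[n]$ of *label-dependent* attributes. If $i\notin\mathcal S$, the density $p_i^{k,y}$ is shared by all clients. If $i\notin\mathcal L$, it is shared by all labels. We take $\mathcal L=\emptyset$ when there is only one label. In the example, the lesion lies in $\mathcal L\setminus\mathcal S$ and the texture in $\mathcal L\cap\mathcal S$.

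**Definition 3.1.** For $\omega\in\mathbb N_0^{d_i}\setminus\{0\}$, let $e_\omega(x)=\prod_l\cos(\pi\omega_lx_l)$. For each attribute, fix numbers $s_\omega>0$ with $\sum_\omega s_\omega\le1$. A *perturbation* on $Q_i$ is

$$G=\sum_{\omega\ne0}s_\omega\xi_\omega e_\omega,\qquad \xi_\omega\ \text{independent standard Gaussians}.$$

The model is *smoothed* if each of its densities has the form $\bar p+G$. Here $\bar p$ is an arbitrary fixed bounded probability density, and densities that are not declared shared receive independent perturbations.

Almost surely the series converges uniformly and has integral zero. The $s_\omega$ may be arbitrarily small. If they decay exponentially, $G$ is real analytic.

### 3.2 Framework

**Networks.** We regard an extractor as a function of $z$ by composing it with $g$. An *architecture* is a locally Lipschitz map $(w,z)\mapsto E_w(z)$ from $\mathbb R^P\times\mathcal Z$ to a Euclidean space, for some finite $P$. Fix countably many architectures before drawing the perturbations. A *network* is any one of them with any weights.

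For example, one may take all finite ReLU, tanh and GELU networks applied to a fixed Lipschitz generator $g$. The generator need not be injective. It may itself be a network, in which case its weights are part of $w$ and may depend on the perturbations.

**Reading an attribute.** Define

$$\operatorname{osc}_iE=\max\{\|E(z)-E(z')\|_\infty:\ z_j=z_j'\text{ for all }j\ne i\}.$$

We say that $E$ *reads* attribute $i$ if $\operatorname{osc}_iE>0$, and write $\mathcal A(E)$ for the set of attributes it reads. Changing one attribute at a time shows that $E$ is a function of $z_{\mathcal A(E)}$ alone.

**Penalties.** Let $\Phi$ be the set of tents $\phi_{v,t}(x)=(t-|x-v|)_+$ with $v,t\in[0,1]$. They are 1-Lipschitz and take values in $[0,1]$. For $f,h:\mathcal Z\to[0,1]$, put

$$\mathrm{Dep}_{k,y}(f,h)=\sup_{\phi,\psi\in\Phi}\big|\mathrm{Cov}_{\mu^{k,y}}(\phi(f),\psi(h))\big|,$$

$$\mathrm{Gap}_{k,k',y}(f)=\sup_{\phi\in\Phi}\Big|\int\phi(f)\,(\mu^{k,y}-\mu^{k',y})\Big|.$$

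Define $\mathrm{Dep}_k$ in the same way using $\mu^k$. For vector outputs, take the maximum over coordinates or pairs of coordinates.

Dep is at most the total variation distance between the joint law and the product of the marginals. Pinsker's inequality therefore gives

$$\mathrm{Dep}\le\sqrt{I/2},\qquad \mathrm{Dep}\le\sqrt{2I^{\mathrm{JSD}}}. \tag{2}$$

Here $I$ is the MI, and $I^{\mathrm{JSD}}$ is its Jensen–Shannon version, which DFL uses. We write $I_k$ for MI on client $k$.

### 3.3 Disentanglement Analysis

We use the following assumptions. Lipschitz constants in $z$ refer to the $\ell_1$ norm.

**1. Smoothed attributes.** The densities follow Definition 3.1.

**2. Bounded densities.** For $b\ge2$, let $\mathcal E_b$ be the event that every $p_i^{k,y}$ takes values in $[1/b,b]$ and every $\pi_{k,y}\ge1/b$. Conclusions are asserted on this event. If the label probabilities satisfy this bound and all base densities lie in $[2/b,b/2]$, then $\Pr(\mathcal E_b)\to1$ as $\sum_\omega s_\omega\to0$.

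**3. Bounded capacity.** The output coordinates belong to a fixed *$(P,L)$-class* $\mathcal F$, with integer $P\ge1$ and $L\ge1$. This is a set of $L$-Lipschitz functions $\mathcal Z\to[0,1]$ which, for every $\varepsilon\in(0,1]$, splits into at most $(L/\varepsilon)^P$ pieces of sup-norm diameter at most $\varepsilon$. The output coordinates of finitely many architectures with bounded weights form such a class after affine rescaling, as a grid on the weights shows.

**4. Polynomial spectrum.** For some $\sigma\in(0,1]$ and $a>0$, we have $s_\omega\ge\sigma\|\omega\|_\infty^{-a}$ for all $\omega\neq0$.

The central estimate says that a fixed entangled pair is unlikely to have a small penalty, to every polynomial order.

**Lemma 3.2.** Let Assumption 1 hold. For each integer $r\ge1$ and each $\delta\in(0,1]$, $L\ge1$, $b\ge2$, there is $\tau_*\in(0,1]$ with the following property. Let $f,h:\mathcal Z\to[0,1]$ be fixed $L$-Lipschitz functions with $\operatorname{osc}_if\ge\delta$ and $\operatorname{osc}_jh\ge\delta$. Let $\Delta$ be one of:

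- (a) $\mathrm{Dep}_{k,y}(f,h)$, where $i=j$;
- (b) $\mathrm{Dep}_k(f,h)$, where $i=j$ or $i,j\in\mathcal L$;
- (c) $\mathrm{Gap}_{k,k',y}(f)$, where $k\ne k'$ and $i\in\mathcal S$.

Then, for every $\varepsilon>0$,

$$\Pr(\mathcal E_b,\ \Delta\le\varepsilon)\le(\varepsilon/\tau_*)^r. \tag{3}$$

Under Assumption 4, one can take $\tau_*\ge(\sigma\delta/(rLb))^{C_0}$, where $C_0$ depends only on $D$ and $a$.

Since $r$ is arbitrary, (3) outweighs the covering number of any finite-parameter family. This gives the two main theorems.

**Theorem 3.3 (Exact disentanglement).** Let Assumption 1 hold. Almost surely on $\bigcup_b\mathcal E_b$, the following hold simultaneously for all networks $E,E'$, all clients $k$ and all labels $y$.

- (a) $I_k(E;E'\mid Y=y)=0$ if and only if $\mathcal A(E)\cap\mathcal A(E')=\emptyset$.
- (b) $I_k(E;E')=0$ if and only if $\mathcal A(E)\cap\mathcal A(E')=\emptyset$ and at most one of these two sets meets $\mathcal L$.
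- (c) For any $k'\ne k$, the law of $E$ given $Y=y$ is the same on clients $k$ and $k'$ if and only if $\mathcal A(E)\cap\mathcal S=\emptyset$.

**Theorem 3.4 (Stable disentanglement).** Let Assumptions 1, 3 and 4 hold. Fix $b\ge2$ and $\eta\in(0,1)$, and put

$$\Lambda=\frac{KPLb}{\sigma\eta}.$$

There is $C$, depending only on $D$ and $a$, such that the following hold on $\mathcal E_b$ outside an event of probability at most $\eta$. For all $E,E'$ with coordinates in $\mathcal F$, and all $k$ and $y$,

$$
\begin{aligned}
\min\{\operatorname{osc}_iE,\operatorname{osc}_iE'\}&\le\Lambda\,\mathrm{Dep}_{k,y}(E,E')^{1/C}&&\text{for all }i,\\
\min\{\operatorname{osc}_iE,\operatorname{osc}_jE'\}&\le\Lambda\,\mathrm{Dep}_{k}(E,E')^{1/C}&&\text{if }i=j\text{ or }i,j\in\mathcal L,\\
\operatorname{osc}_iE&\le\Lambda\,\mathrm{Gap}_{k,k',y}(E)^{1/C}&&\text{if }i\in\mathcal S\text{ and }k'\ne k.
\end{aligned}
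$$

The proofs are in Appendix A. By (2), Theorem 3.4 converts small MI into a bound that is uniform over all attribute values.

With one client and one label, Theorem 3.3(a) identifies nonlinear ICA among networks. Indeed, $n$ nonconstant, pairwise independent networks read $n$ disjoint nonempty subsets of $[n]$, so each reads exactly one source.

## 4. Consequences

This section has three parts. Clarification shows which losses in Theorem 3.4 are necessary, verification gives a finite-sample certificate, and application returns to DFL.

### 4.1 Clarification

Example (1) shows that no number of clients can replace a restriction on the extractors. The next result quantifies this. Write $\Psi(u)=\cos^2(\pi u)$.

**Proposition 4.1.** Let the attributes be scalar, let there be one label, and let $\mathcal E_b$ hold.

1. Suppose $n=2$, $\mathcal S=\{2\}$, and $p_1$ is $L_1$-Lipschitz. There is a $(P,5b)$-class, depending only on $P$ and $b$, containing $f,h$ with $\operatorname{osc}_2f=\operatorname{osc}_2h=1$ such that $I_k(f;h)\le(bL_1/P)^2$ on every client and $\mathrm{Gap}(f)\le bL_1/P$ for every pair of clients.
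2. Suppose $n\ge2$ and all base densities are uniform. Then $f=\Psi(z_1+\dots+z_n)$ and $h=z_1$ satisfy $I(f;h)\le\prod_{i\ge2}\|G_i\|_\infty^2$.

*Proof.* For part 1, take $h=z_2$ together with all functions $\Psi(F_P(z_1)+z_2)$. Here $F_P$ is continuous and linear on each of $P$ equal intervals, has slopes in $[0,b]$, and satisfies $F_P(0)=0$ and $F_P(1)=1$. A grid on the knot values shows that this is a $(P,5b)$-class.

Let $F_P$ interpolate the distribution function of $z_1$. Its slopes are interval averages of $p_1$, so the density of $F_P(z_1)$ is within $bL_1/P$ of 1. The same holds for $u=F_P(z_1)+z_2 \bmod 1$ given $z_2$. This bounds Gap. Moreover,

$$I(f;h)\le I(u;z_2)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(u\mid z_2)\,\|\,\mathrm{uniform}\big)\le(bL_1/P)^2,$$

since KL divergence is at most $\chi^2$ divergence.

For part 2, the density of $z_2+\dots+z_n \bmod 1$ is $1+G_2*\dots*G_n$, with circular convolution. The same inequalities apply. ∎

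Thus, when part 1 and Theorem 3.4 both apply, the least MI of a fully entangled pair in this class lies between two inverse powers of $P$. Taking $s_\omega=\sigma\omega^{-a}$ with $a>1$ and letting $\sigma\to0$ in part 2 forces $C\ge n-1$. The exponent supplied by our proof is much larger, and we do not determine the best one.

### 4.2 Verification

Let $K\ge2$. Fix one label $y$, and suppose every client has $N_0$ independent samples with this label. For $\delta\in(0,1]$, put $\varepsilon_0=\frac12(\delta/\Lambda)^C$. *Accept* a tuple $(E_c,E_s^1,\dots,E_s^K)$ if the empirical versions of $\mathrm{Gap}_{1,2,y}(E_c)$ and of every $\mathrm{Dep}_{k,y}(E_c,E_s^k)$ are at most $\varepsilon_0$.

**Corollary 4.2.** In the setting of Theorem 3.4, there is $C'=C'(D,a)$ such that the following holds if $N_0\ge(\Lambda/\delta)^{C'}$. On $\mathcal E_b$, outside an event of probability at most $2\eta$, every accepted tuple with coordinates in $\mathcal F$ satisfies

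$$\operatorname{osc}_iE_c\le\delta\quad(i\in\mathcal S),\qquad \min\{\operatorname{osc}_iE_c,\operatorname{osc}_iE_s^k\}\le\delta\quad(\text{all }i,k).$$

Every such tuple for which these left-hand sides vanish is accepted.

*Proof.* The functions $\phi(f)$ and $\phi(f)\psi(h)$, with $f,h\in\mathcal F$ and $\phi,\psi\in\Phi$, take values in $[0,1]$. They have a sup-norm $\varepsilon_0/12$-net of log-cardinality $O(P\log(L/\varepsilon_0))$. Suppose

$$N_0\ge c\,\varepsilon_0^{-2}\big(P\log(L/\varepsilon_0)+\log(2K/\eta)\big)$$

for a large absolute constant $c$, which holds for suitable $C'$. By Hoeffding's inequality, with probability at least $1-\eta$ all their empirical means, on all clients, are within $\varepsilon_0/3$ of their expectations. Then every empirical Dep and Gap is within $\varepsilon_0$ of its population value. Theorem 3.4 gives the first claim. In the second claim the population values are zero. ∎

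The bound is uniform over $\mathcal F$, so the weights may be trained on the same samples.

### 4.3 Application

DFL aggregates $E_c$ across clients. Its diversity transferring step evaluates the specific extractor of client $j$ on the data of another client. The following result gives conditions under which both operations preserve the separation of attributes.

**Corollary 4.3.** On the event of Theorem 3.3, let $E_c,E_s^1,\dots,E_s^K$ be networks. Suppose that $I_j(E_c;E_s^j\mid Y)=0$ for each $j$, and that for one label $E_c$ has the same conditional law on two clients. Put $A=\mathcal A(E_c)$.

1. $E_c$ reads no skewed attribute. Hence a predictor based on $E_c$ has the same risk on any two clients, seen or unseen, with the same law of $(z_{\mathcal S^c},Y)$.
2. On every client, seen or unseen, whose attributes are independent given the label, $E_c$ is independent of $(E_s^1,\dots,E_s^K)$ given the label.
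3. If $(E_c,E_s^j)$ is injective on $\mathcal Z$, then $E_c$ is an injective function of $z_A$ and $E_s^j$ is an injective function of $z_{A^c}$. If also $E_c$ is nonconstant and there is a single unskewed attribute, of any dimension, then $A=\mathcal S^c$.

*Proof.* Theorem 3.3(c) gives $A\cap\mathcal S=\emptyset$. Theorem 3.3(a) shows that each $E_s^j$ is a function of $z_{A^c}$. Parts 1 and 2 follow. For part 3, a collision in either branch would give a collision of the pair, by holding the other attributes fixed. Finally, $A$ is nonempty when $E_c$ is nonconstant. ∎

These hypotheses differ from the original DFL objective in two ways. First, its MI maximization term compares local and global extractors on one client's data, so matching across two clients is an additional condition. Second, its MI minimization term is unconditional. This has the following effect.

**Corollary 4.4.** On the event of Theorem 3.3, if networks $E_c,E_s^k$ satisfy $I_k(E_c;E_s^k)=0$, then on client $k$ one branch is independent of the label and the other branch jointly.

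*Proof.* By Theorem 3.3(b), one branch reads only attributes that lie outside $\mathcal L$ and are not read by the other branch. These attributes are independent of the label and the remaining attributes jointly. ∎

In particular, at zero unconditional MI, the specific branch cannot add predictive information to an informative invariant branch. Conditioning on the label removes this conflict.

## 5. Conclusion

Under smoothed attributes skew, independence between finite networks forces them to read disjoint attributes, without invertibility or auxiliary domains. With a polynomial perturbation spectrum and fixed latent dimension, this conclusion is polynomially stable and can be checked from samples. It gives a guarantee for the label-conditional form of the MI principle in DFL. The best stability exponent, efficient optimization, and attributes with unbounded or disjoint supports remain open.

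## Appendix A. Proofs

For $f:\mathcal Z\to[0,1]$ and $u\in L^1(\mathcal Z)$, write

$$\langle\phi,u\rangle_f=\int\phi(f(z))\,u(z)\,dz,\qquad \|u\|_f=\sup_{\phi\in\Phi}|\langle\phi,u\rangle_f|.$$

This is a seminorm, and $\|u\|_f\le\|u\|_1$. For $H\subseteq[n]$, let $Q_H=\prod_{i\in H}Q_i$. It has volume one, with $Q_\emptyset$ a single point. Throughout, $\delta\in(0,1]$, $L\ge1$ and $b\ge2$. We assume all $\pi_{k,y}\ge1/b$, since otherwise $\mathcal E_b$ is empty.

We use the following **decoupling inequality** (Costello et al., 2006). Let an event $\mathcal B$ depend on independent variables $\zeta_1,\dots,\zeta_s$, and let $\zeta_i'$ be independent copies. Then

$$\Pr(\mathcal B)^{2^s}\le\Pr\big(\mathcal B\text{ holds at all }2^s\text{ choices of }\zeta_i\text{ or }\zeta_i'\big). \tag{4}$$

It follows by applying Cauchy–Schwarz once in each variable.

### A.1 A Deterministic Lower Bound

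A function that reads attribute 1 may be locally flat in other attributes. The next lemma chooses which attributes to perturb and which to average over.

**Lemma A.1.** Let $f:\mathcal Z\to[0,1]$ be $L$-Lipschitz with $\operatorname{osc}_1f\ge\delta$, and let $M\ge1$ be an integer. There are a partition $[n]=J\sqcup H$ with $1\in J$, and linear maps $u_i$, $i\in J$, from $\mathbb R^M$ into $\operatorname{span}\{e_\omega:0<\|\omega\|_\infty<N\}$ on $Q_i$, with these properties:

1. Every cosine coefficient of $u_i(\zeta)$ has absolute value at most $2^DM^n\|\zeta\|_\infty$.
2. For every measurable $W:Q_H\to[b^{-n},b^n]$ and all $\zeta_i\in\mathbb R^M$,

$$\Big\|\bigotimes_{i\in J}u_i(\zeta_i)\otimes W\Big\|_f\ge\alpha\prod_{i\in J}\|\zeta_i\|_\infty. \tag{5}$$

The numbers $N$ and $\alpha\in(0,1]$ depend only on $n,D,M,L,b,\delta$. They satisfy $N,\alpha^{-1}\le(MLb/\delta)^{C_1}$ with $C_1=C_1(D)$.

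*Proof.* Set

$$\ell=\frac{\delta}{2D},\qquad \beta=2^n\Big(\frac{2DL}{\ell}\Big)^D,\qquad T=(2M^n)^n,\qquad \theta=\frac1{4b^{2n}M^nT\beta^n},$$

$$t=2^{-n}\ell\theta^n,\qquad N=\Big\lceil\Big(\frac{4b^{2n}TLD}{t\theta^n}\Big)^2\Big\rceil,\qquad \alpha=\frac{t\theta^n}{2b^n}.$$

The bounds on $N$ and $\alpha^{-1}$ follow because $n\le D$ and $MLb/\delta\ge2$.

**Step 1: A distribution under which $f$ is uniform.** Change the scalar coordinates of attribute 1 one at a time. This gives a scalar coordinate $x$ of that attribute, values $x_0,x_1$, and a value $z_0'$ of the other $D-1$ coordinates, with

$$f(x_1,z_0')-f(x_0,z_0')\ge2\ell.$$

Let $R\subseteq[0,1]^{D-1}$ be a cube of side $\ell/(2DL)$ containing $z_0'$. Replacing $z_0'$ by $z'\in R$ changes $f$ by at most $\ell/2$. So the range of $f(\cdot,z')$ contains the fixed interval $[v_0,v_0+\ell]$, where $v_0=f(x_0,z_0')+\ell/2$.

Draw $z'$ uniformly from $R$, and independently draw $v$ uniformly from this interval. Let $x$ be the smallest solution of $f(x,z')=v$, which is a Borel function of $(v,z')$. Let $\nu$ be the law of $z=(x,z')$.

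An $L$-Lipschitz function on the line expands Lebesgue measure by at most $L$. Hence $x$ has conditional density at most $L/\ell$ given $z'$, and $\nu$ has density at most $(2DL/\ell)^D$. Under $\nu$, the value $f(z)$ is uniform on an interval of length $\ell$ and independent of $(z_2,\dots,z_n)$.

**Step 2: The attributes to average over.** For $z\in\mathcal Z$ and $H\subseteq[n]$, put

$$\chi_z(\tilde z)=\Big(1-\frac{|f(\tilde z)-f(z)|}{t}\Big)_+,\qquad c_H(z)=\int_{Q_H}\chi_z(\tilde z_H,z_{H^c})\,d\tilde z_H.$$

Then $c_\emptyset(z)=1$. If $1\in H$, then $f(z)$ is independent of $z_{H^c}$ under $\nu$, so $\mathbb E_\nu c_H\le t/\ell$. By Markov's inequality, the probability that $c_H\ge\theta^n$ for some $H\ni1$ is at most $2^{n-1}t/(\ell\theta^n)=1/2$.

Outside that event, every set $H$ maximizing $\theta^{-|H|}c_H(z)$ omits 1, because the empty set already has value 1. There is therefore a fixed $H\not\ni1$ that is a maximizer on a set $\Omega$ with $\nu(\Omega)\ge2^{-n}$. Put $J=[n]\setminus H$ and $\nu'=\nu(\cdot\mid\Omega)$. The law $\nu'$ and all its marginals have densities at most $\beta$. For $z\in\Omega$, maximality gives

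$$c_H(z)\ge\theta^n,\qquad c_{H\cup J'}(z)\le\theta\,c_H(z)\quad(\emptyset\ne J'\subseteq J). \tag{6}$$

**Step 3: Many nearly separate tests.** Draw independent points $z^{\mathbf j}\sim\nu'$, one for each $\mathbf j\in[M]^J$, and define

$$V_{\mathbf j}(\tilde z_J)=\frac1{c_H(z^{\mathbf j})}\int_{Q_H}\chi_{z^{\mathbf j}}(\tilde z)\,d\tilde z_H.$$

Then $V_{\mathbf j}\ge0$ and $V_{\mathbf j}(z_J^{\mathbf j})=1$.

For each $i\in J$, form a list of measures on $Q_i$ containing, for every $\mathbf j$, the point mass at $z_i^{\mathbf j}$ and one copy of Lebesgue measure. A *term* is a choice of one entry from each list, viewed as a product measure on $Q_J$. There are at most $T$ terms. The term that chooses the point mass at $z_i^{\mathbf j}$ for every $i$ is *diagonal for* $\mathbf j$.

Fix $\mathbf j$ and a term $\varrho$ that is not diagonal for it. Let $J'\ne\emptyset$ be the set of positions where $\varrho$ makes a different choice. Condition on $z^{\mathbf j}$. The expectation of the factor of $\varrho$ on $Q_{J'}$ is a product of Lebesgue measures and at most $n$ marginals of $\nu'$. Its density is thus at most $\beta^n$. By (6),

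$$\mathbb E\int V_{\mathbf j}\,d\varrho\le\beta^n\theta.$$

Summing over $\mathbf j$ and $\varrho$, we can fix points $z^{\mathbf j}\in\Omega$ such that, for every $\mathbf j$,

$$\sum_{\varrho\text{ not diagonal for }\mathbf j}\int V_{\mathbf j}\,d\varrho\le M^nT\beta^n\theta=\frac1{4b^{2n}}. \tag{7}$$

**Step 4: Smoothing.** For $x\in[0,1]$, consider the reflected Fejér kernel

$$\mathcal K_x(\tilde x)=1+2\sum_{1\le\omega<N}\Big(1-\frac\omega N\Big)\cos(\pi\omega x)\cos(\pi\omega\tilde x).$$

It is the density of $x+\vartheta$ reflected into $[0,1]$, where $\vartheta\in[-1,1]$ has the Fejér density. Since $\mathbb E\cos(\pi\vartheta)=1-1/N$ and $\vartheta^2\le(1-\cos\pi\vartheta)/2$, we have $\mathbb E|\vartheta|\le N^{-1/2}$. For $x\in Q_i$, take the product of these kernels over the coordinates. Define

$$u_i(\zeta)=\sum_{\mathbf j\in[M]^J}\zeta(j_i)\big(\mathcal K_{z_i^{\mathbf j}}-1\big).$$

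Each kernel has cosine coefficients of absolute value at most $2^D$, so property 1 holds.

Given $W$, let $V_{\mathbf j}^W$ be $V_{\mathbf j}$ with the factor $W(\tilde z_H)$ inserted in the integral. Then $b^{-n}V_{\mathbf j}\le V_{\mathbf j}^W\le b^nV_{\mathbf j}$. By (6), $V_{\mathbf j}^W$ is Lipschitz with constant $b^nL/(t\theta^n)$. Replacing the point masses in a term by their kernels therefore changes its integral against $V_{\mathbf j}^W$ by at most

$$\frac{b^nLD}{t\theta^n\sqrt N}\le\frac1{4b^nT}. \tag{8}$$

Put $\Pi=\prod_{i\in J}\|\zeta_i\|_\infty$, and choose $\mathbf j$ with $|\zeta_i(j_i)|=\|\zeta_i\|_\infty$ for every $i\in J$. The product $\bigotimes_iu_i(\zeta_i)$ expands into smoothed terms whose coefficients have absolute value at most $\Pi$. The term diagonal for $\mathbf j$ has coefficient $\pm\Pi$. By (7) and (8),

$$\Big|\int V_{\mathbf j}^W\bigotimes_{i\in J}u_i(\zeta_i)\Big|\ge\Pi\Big(\frac1{b^n}-\frac1{4b^n}-\frac1{4b^n}\Big)=\frac{\Pi}{2b^n}.$$

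Finally, $t\chi_{z^{\mathbf j}}=\phi(f)$ for a tent $\phi\in\Phi$. Multiplying the last inequality by $t\,c_H(z^{\mathbf j})\ge t\theta^n$ gives (5). ∎

### A.2 A Small-Ball Bound

A *background* for attribute $i$ is one of the functions

$$q=\bigotimes_{l\ne i}p_l^{k,y}\qquad\text{or}\qquad q=\sum_y\pi_{k,y}\bigotimes_{l\ne i}p_l^{k,y}.$$

We regard the first as a mixture with one label. Let $\mathcal E(q)$ be the event that all densities appearing in $q$ take values in $[1/b,b]$. On this event, $q$ is a probability density.

**Lemma A.2.** For every integer $m\ge1$ there is $\tau\in(0,1/m]$ with the following property. Let $f:\mathcal Z\to[0,1]$ be $L$-Lipschitz with $\operatorname{osc}_if\ge\delta$. Let $q$ be a background for $i$, and let $v$ be a random element of $L^1(\mathcal Z)$. Let $G$ be a perturbation on $Q_i$, independent of $v$ and the densities in $q$ jointly. Then, for all $\varepsilon>0$,

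$$\Pr\big(\mathcal E(q),\ \|G\otimes q+v\|_f\le\varepsilon\big)\le(\varepsilon/\tau)^m.$$

The number $\tau$ depends only on $m,n,D,L,b,\delta$ and $(s_\omega)$. Under Assumption 4, $\tau\ge(\sigma\delta/(mLb))^{C_2}$ with $C_2=C_2(D,a)$.

*Proof.* Relabel so that $i=1$, and suppress $k$. Apply Lemma A.1 with $M=2^{n+1}nm$. Let $s(N)$ be the least $s_\omega$ with $0<\|\omega\|_\infty<N$, over all attributes. Set

$$\kappa=\frac{s(N)}{2^DM^nN^{D/2}},\qquad \tau=\frac{\alpha\kappa^n}{2^{n+1}}.$$

Then $\tau\le1/m$. Under Assumption 4, $s(N)\ge\sigma N^{-a}$, which gives the stated lower bound on $\tau$. We may assume $\rho:=\varepsilon/\tau<1$.

**Removing the shift.** Apply (4) to $G$, conditionally on everything else, and then use Jensen's inequality. The difference of two copies of $G$ has the law of $\sqrt2G$. So the square of the required probability is at most

$$\Pr\big(\mathcal E(q),\ \|G\otimes q\|_f\le2\varepsilon\big). \tag{9}$$

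It suffices to bound (9) by $\rho^{2m}$.

**Splitting the perturbations.** Fix a label $y_0$ appearing in $q$. Put $G_1=G$, and for $l\in J\setminus\{1\}$ let $G_l$ be the perturbation of $p_l^{y_0}$. Let $U_l$ send $\zeta$ to the vector of cosine coefficients of $u_l(\zeta)$, each divided by its $s_\omega$. Property 1 of Lemma A.1 gives $\|U_l\|_{\mathrm{op}}\le1/\kappa$. Thus $\mathrm{Id}-\kappa^2U_lU_l^\top$ is a covariance matrix, and we may realize

$$G_l=\kappa\,u_l(\zeta_l)+G_l^\circ\qquad(l\in J).$$

Here the $\zeta_l$ are independent standard Gaussians in $\mathbb R^M$, independent of all remaining randomness.

Condition on that remaining randomness. It determines the densities of the attributes in $H$. If any of those appearing in $q$ leaves $[1/b,b]$, the conditional probability in (9) is zero. Assume that none does.

**Decoupling.** The function $G\otimes q$ is affine in each $\zeta_l$. Its alternating sum over all choices of $\zeta_l$ or $\zeta_l'$ is

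$$\kappa^{|J|}\bigotimes_{l\in J}u_l(\zeta_l-\zeta_l')\otimes W.$$

If $J\setminus\{1\}$ meets $\mathcal L$, only label $y_0$ survives, and $W=\pi_{y_0}\bigotimes_{l\in H}p_l^{y_0}$. Otherwise $W=\sum_y\pi_y\bigotimes_{l\in H}p_l^y$. In both cases $b^{-n}\le W\le b^n$, because $|H|\le n-1$.

If $\|G\otimes q\|_f\le2\varepsilon$ at all choices, then (5) gives $\prod_{l\in J}\|\zeta_l-\zeta_l'\|_\infty\le\rho$. Some factor is then at most $\rho^{1/n}$. The coordinates of $\zeta_l-\zeta_l'$ are independent $N(0,2)$ variables, so this has probability at most

$$n\big(\rho^{1/n}/\sqrt\pi\big)^M\le\rho^{M/n}.$$

By (4), the conditional probability in (9) is at most $\rho^{M/(n2^n)}=\rho^{2m}$. ∎

### A.3 Proof of Lemma 3.2

Take $\tau$ from Lemma A.2 with $m=8r+4$, and put $\tau_*=\tau^3/(32b^2)$. This has the required lower bound under Assumption 4. We may assume $\varepsilon<\tau_*$.

**Case (c).** Let $G$ be the perturbation of $p_i^{k,y}$. Since $i\in\mathcal S$, it does not occur in $\mu^{k',y}$. Thus $\mu^{k,y}-\mu^{k',y}=G\otimes q+v$ as in Lemma A.2. The probability is at most $(\varepsilon/\tau)^m\le(\varepsilon/\tau_*)^r$.

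**Cases (a) and (b).** Let $\mu$ be $\mu^{k,y}$ or $\mu^k$, respectively. We first write

$$\mu=\mu_0+\lambda\,A\otimes q+\lambda'B\otimes q', \tag{10}$$

where $\lambda,\lambda'\ge1/b$ are constants and $q,q'$ are backgrounds for $i,j$. Here $A,B$ are independent perturbations on $Q_i,Q_j$, jointly independent of $\mu_0$ and the densities in $q,q'$.

- In case (a), and in case (b) with $i=j\notin\mathcal L$, write the perturbation of attribute $i$ as $(A+B)/\sqrt2$. Then $q=q'$ and $\lambda=\lambda'=1/\sqrt2$.
- In case (b) with $i,j\in\mathcal L$, choose distinct labels $y_0,y_1$. Let $A$ and $B$ be the perturbations of $p_i^{k,y_0}$ and $p_j^{k,y_1}$, and let $q,q'$ be the corresponding single-label backgrounds. Then $\lambda=\pi_{k,y_0}$ and $\lambda'=\pi_{k,y_1}$.

Let $\mathcal E'=\mathcal E(q)\cap\mathcal E(q')$. This event contains $\mathcal E_b$ and does not involve $A$ or $B$. Extend the covariance to signed $\mu$ by the formula

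$$\int\phi(f)\psi(h)\,\mu-\langle\phi,\mu\rangle_f\,\langle\psi,\mu\rangle_h.$$

Apply (4) to $(A,B)$, conditionally on everything else, and use Jensen's inequality. By (10), the first integral is affine in $(A,B)$, so its mixed second difference vanishes. In the product, only the two cross terms survive. The differences of the copies have the law of $(\sqrt2A,\sqrt2B)$.

Put $u=A\otimes q$, $u'=B\otimes q'$ and $\gamma=(2b^2\varepsilon)^{1/2}\le1$. We conclude that $\Pr(\mathcal E_b,\Delta\le\varepsilon)^4$ is at most the probability that $\mathcal E'$ holds and

$$\big|\langle\phi,u\rangle_f\langle\psi,u'\rangle_h+\langle\phi,u'\rangle_f\langle\psi,u\rangle_h\big|\le\gamma^2\quad\text{for all }\phi,\psi\in\Phi. \tag{11}$$

We split this event into three parts.

1. Suppose $\|A\|_\infty$ or $\|B\|_\infty$ exceeds $1/\gamma$. Minkowski's inequality and $\sum s_\omega\le1$ give $\mathbb E\|A\|_\infty^m\le m^{m/2}$, and likewise for $B$. This part has probability at most $2(\sqrt m\,\gamma)^m\le2(\gamma/\tau)^m$.

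2. Suppose $\|u'\|_h\le\gamma$. By Lemma A.2, this part has probability at most $(\gamma/\tau)^m$.

3. Otherwise, $\|u\|_1,\|u'\|_1\le1/\gamma$, and some $\psi$ has $|\langle\psi,u'\rangle_h|>\gamma$. Dividing (11) by this number gives $\|u+xu'\|_f\le\gamma$ for a real $x$ with $|x|\le\gamma^{-2}$. Rounding $x$ toward zero to a multiple of $\gamma^2$ raises the bound to at most $2\gamma$. There are at most $3\gamma^{-4}$ such multiples. For each of them, Lemma A.2 applies with $G=A$ and $v=xu'$. This part has probability at most $3\gamma^{-4}(2\gamma/\tau)^m$.

Adding the three bounds gives

$$\Pr(\mathcal E_b,\Delta\le\varepsilon)^4\le6\gamma^{-4}(2\gamma/\tau)^{8r+4}=6\,(2/\tau)^{8r+4}(2b^2\varepsilon)^{4r}.$$

Take fourth roots and use $6^{1/4}\le2$ and $2r+1\le3r$. The probability is at most $(32b^2\varepsilon/\tau^3)^r$, which is (3). ∎

### A.4 Proof of Theorems 3.3 and 3.4

Fix a $(P,L)$-class $\mathcal F$, numbers $\delta,\eta'\in(0,1]$, and one case of Lemma 3.2 together with its indices. In case (c), ignore $h$. Take $r=4P$ and

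$$\varepsilon=\frac{\eta'\tau_*^2}{25L}.$$

Split $\mathcal F$ into at most $(L/\varepsilon)^P$ pieces of diameter at most $\varepsilon$. In each piece containing a function with $\operatorname{osc}_i\ge\delta$, fix one such function. Do the same for $j$. These choices do not depend on the perturbations.

On $\mathcal E_b$, moving $f$ and $h$ by at most $\varepsilon$ in sup norm changes $\Delta$ by at most $4\varepsilon$. Suppose some $f,h\in\mathcal F$ have $\operatorname{osc}_if\ge\delta$, $\operatorname{osc}_jh\ge\delta$ and $\Delta\le\varepsilon$. Then one of the fixed pairs has $\Delta\le5\varepsilon$. By Lemma 3.2, the probability that this occurs on $\mathcal E_b$ is at most

$$\Big(\frac L\varepsilon\Big)^{2P}\Big(\frac{5\varepsilon}{\tau_*}\Big)^{4P}=\Big(\frac{25L\varepsilon}{\tau_*^2}\Big)^{2P}\le\eta'. \tag{12}$$

**Proof of Theorem 3.3.** Let $\eta'\to0$ in (12). Almost surely on $\mathcal E_b$, no such pair has $\Delta=0$. Take a countable union of the exceptional sets over $\delta=2^{-l}$, integers $b\geq2$, all indices, all pairs of architectures and all integer bounds on their weights. Affine rescaling of outputs affects neither independence, equality of laws, nor the attributes read. Independence implies $\mathrm{Dep}=0$, and equality of laws implies $\mathrm{Gap}=0$. This proves the three "only if" statements.

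For the converses, disjoint sets of attributes are independent given the label. If one of the sets avoids $\mathcal L$, its conditional law does not depend on the label, so the sets are also unconditionally independent. Finally, the attributes outside $\mathcal S$ have the same conditional law on all clients. ∎

**Proof of Theorem 3.4.** Since $|\mathcal Y|\le b$, there are at most $3K^2bn^2$ choices of case and indices. Apply (12) to each of them and to each $\delta=2^{-l}$, $l\ge1$, with

$$\eta'=\frac{\eta\delta}{3K^2bn^2}.$$

The total exceptional probability is at most $\eta$. By the bound on $\tau_*$ in Lemma 3.2, and because $\Lambda\ge2$, the corresponding $\varepsilon$ is at least $(\delta/\Lambda)^{C_3}$ for some $C_3=C_3(D,a)$.

Outside the exceptional event, take $f,h\in\mathcal F$, and let $o\in(0,1]$ be the left-hand side of the relevant inequality in the theorem. There is nothing to prove if that side is zero. Choose $\delta=2^{-l}$ with $\delta\le o\le2\delta$. Then

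$$\Delta>\Big(\frac{o}{2\Lambda}\Big)^{C_3}\ge\Big(\frac o\Lambda\Big)^{2C_3},$$

because $o/\Lambda\le1/2$. This proves the theorem for scalar outputs with $C=2C_3$. For vector outputs, choose coordinates attaining the oscillations. ∎
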